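# Quadrature surfaces around closed rectifiable curves in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planar quadrature surface problem with boundary gradient $k$. We first prove that if the source is $a$ times the arc length of an arbitrary closed rectifiable curve and $a>k$, then there is a solution bounded by an analytic Jordan curve surrounding the source. Hence the condition $a>2k$, given by Barkatou for a uniform density on a segment, is sufficient on every continuum of finite positive length. Next, for every solution containing the curve and the regions it encloses, we show that the distance from the curve to the free boundary is at least $c(\log(a/k))^{3/2}$ times the diameter of the curve. The constant $c$ is absolute, and the exponent $3/2$ is optimal as $a\downarrow k$. Finally, we determine the planar sources for which the inequality between mass and perimeter of the convex hull is a necessary and sufficient condition for a solution containing that hull to exist.

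**Keywords:** Quadrature surfaces, Free boundary, Domain derivative, Rectifiable curves, Conformal radius.

## 1. Introduction

Let $k>0$ and let $\mu$ be a *source*, that is, a nonzero finite positive measure with compact support in $\mathbb R^2=\mathbb C$. We write $C$ for the convex hull of its support. The quadrature surface problem $QS(\mu,k)$ asks for a bounded connected open set $\Omega\supset\operatorname{supp}\mu$, with smooth boundary, in which one can solve

$$
\begin{cases}
-\Delta u=\mu&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega,\\
|\nabla u|=k&\text{on }\partial\Omega.
\end{cases}
$$

We call such an $\Omega$ a *solution*. Equivalently, $\int h\,d\mu=k\int_{\partial\Omega}h\,ds$ for every $h\in C(\overline\Omega)$ harmonic in $\Omega$.

The main obstacle to existence is that the free boundary may remain attached to the source. In [H], Henrot uses Beurling's method [Be] to find a solution between a subsolution and a supersolution. In [GS], Gustafsson and Shahgholian construct weak solutions by minimization, and show that they contain the support when the source is sufficiently concentrated. For $\mu=a\delta_C$, the uniform density $a$ on $C=[-1,1]\times\{0\}$, their condition is $a>24\pi k$. In [B2, Theorem 3.1], Barkatou gives the necessary and sufficient condition $a>2k$ for this source.

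The last condition is a case of the inequality

$$
\mu(C)>k\,|\partial C|,\tag{1.1}
$$

where the perimeter of a segment is twice its length. In [B1] and [B2, Remark 4.3], (1.1) is stated as a general criterion for the existence of a solution containing $C$. Barkatou, Khatmi and El Morsalani [BKE] recently showed, by an example in $\mathbb R^3$, that it is not always sufficient.

Our purpose is to find the general theorem behind the case of the segment. We regard the segment as a closed curve, traversed once in each direction. The condition $a>2k$ then says that the density along this closed curve exceeds $k$. We prove that this suffices for **every closed rectifiable curve**, whatever its corners, cusps, spirals and self-intersections. Moreover, the free boundary of a solution containing the curve and its inside stays at a distance which is bounded below in terms of the diameter and the ratio of the density to $k$ alone (Theorem 3.1). The segment shows that the order of this bound is optimal near the threshold (Theorem 3.2).

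For a planar source other than a point mass, we then study the critical value of $k$ for solutions containing $C$. It is attained by a rectifiable curve and depends Hölder continuously on the source. It is given by (1.1) exactly when $\mu$ has the same harmonic moments as a uniform density on $\partial C$ (Theorem 3.3). The results of [B1, B2] are not used in the proofs.

For a smooth Jordan curve, existence follows from the method of [Be, H]. The new point is an estimate that does not depend on the smoothness. As $k$ decreases, a solution formally moves with a harmonic velocity $V$ satisfying $\partial_\nu V+\kappa V=1$, where $\kappa$ is the curvature. This is the velocity of the flow of Onodera [O], who solved it for smooth initial surfaces of positive mean curvature. We prove a universal lower bound for positive $V$ in the plane (Proposition 2.2), and integrate it along a monotone family of minimizers. Using $V$ as a conformal factor is an idea taken from the theory of stable minimal surfaces [F].

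## 2. Preliminary results

A *smooth domain* is a bounded connected open set whose boundary consists of finitely many disjoint $C^\infty$ Jordan curves. Its outer normal is $\nu$, and its boundary curvature $\kappa$ is positive for a disc. The open $\delta$-neighbourhood of a set $E$ is $N_\delta(E)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ involve absolute constants only.

For a smooth domain $D\supset\operatorname{supp}\mu$, let $u_D$ be the Green potential of $\mu$ in $D$, extended by zero. Put $p_D=p_D^\mu=|\nabla u_D|$ on $\partial D$. If $P_D$ is the Poisson kernel, then

$$
p_D^\mu(\xi)=\int P_D(z,\xi)\,d\mu(z),\qquad \int h\,d\mu=\int_{\partial D}h\,p_D^\mu\,ds\tag{2.1}
$$

for $h\in C(\overline D)$ harmonic in $D$. Thus $D$ is a solution when $p_D\equiv k$. By the maximum principle,

$$
D\subset D'\quad\Longrightarrow\quad p_D\le p_{D'}\ \text{ on }\partial D\cap\partial D'.\tag{2.2}
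$$

Given a smooth domain $\Omega$ and a harmonic function $V\in C^\infty(\overline\Omega)$, positive on $\overline\Omega$, we denote by $\Omega^t$ the domain with boundary $\{\xi+tV(\xi)\nu(\xi):\xi\in\partial\Omega\}$. For small $t\ge0$ these domains are smooth and increase with $t$.

**Lemma 2.1.** *If $\Omega$ solves $QS(f,k)$, with $f\in C_c^\infty(\Omega)$, then uniformly for $\xi\in\partial\Omega$,*

$$
p_{\Omega^t}(\xi+tV\nu)=k\bigl(1-t(\partial_\nu V+\kappa V)(\xi)\bigr)+O(t^2).
$$

*Proof.* After transport to $\Omega$, the potential depends smoothly on $t$ in $C^{2,\alpha}(\overline\Omega)$; see [HP, Chapter 5]. The domain derivative $u'$ of $u=u_\Omega$ is harmonic with boundary values $-V\partial_\nu u=kV$, so $u'=kV$. On $\partial\Omega$ we have $\nabla u=-k\nu$, and $\Delta u=0$ gives $u_{\nu\nu}=k\kappa$. The derivative of $|\nabla u|$ at the moving point is therefore $-\partial_\nu u'-Vu_{\nu\nu}=-k(\partial_\nu V+\kappa V)$. ∎

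**Definition 2.1.** For a smooth domain $\Omega$, put

$$
Q(\phi)=\int_\Omega|\nabla\phi|^2+\int_{\partial\Omega}\kappa\phi^2\,ds,\qquad
\Lambda(\Omega)=\min\Bigl\{Q(\phi):\phi\in H^1(\Omega),\ \int_{\partial\Omega}\phi^2\,ds=1\Bigr\}.
$$

We call $\Omega$ *stable* if $\Lambda(\Omega)\ge0$.

The form $Q$ is the usual second variation of the one-phase problem [CJK]. The minimum is attained by a nonnegative harmonic function $\phi\in C^\infty(\overline\Omega)$ with $\partial_\nu\phi+\kappa\phi=\Lambda\phi$. By Hopf's lemma, $\phi>0$ on $\overline\Omega$.

We use the following theorem of Alt and Caffarelli [AC, §§3 and 8]. Suppose that $u\ge0$ minimizes $\int|\nabla u|^2+k^2|\{u>0\}|$ under compactly supported perturbations in a planar open set $U$. Then $u$ is continuous, and harmonic where it is positive. Near each point of $U\cap\partial\{u>0\}$, the set $\{u>0\}$ is one side of an analytic arc, up to which $u$ is smooth and on which $|\nabla u|=k$.

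The next proposition is a version of the subsolution method of [Be, H], in the variational setting of [AC, GS].

**Proposition 2.1.** *Let $D,G$ be smooth domains with $\overline D\subset G$, and let $f\in C_c^\infty(D)$ be a source with $\max p_G<\min p_D$. For each $k\in(\max p_G,\min p_D)$ there is a solution $\Omega_k$ of $QS(f,k)$ such that:*

1. *$\overline D\subset\Omega_k$ and $\overline{\Omega_k}\subset G$;*
2. *$\Omega_k$ is stable and is bounded by one analytic Jordan curve;*
3. *$\Omega_k\subset\Omega_{k'}$ whenever $k'<k$.*

*Proof.* The direct method gives a minimizer $u=u_k\in H_0^1(G)$ of

$$
J_k(w)=\int_G(|\nabla w|^2-2fw)+k^2\,|\{w>0\}\setminus D|.
$$

Comparison with $u_+$ shows that $u\ge0$. Variations inside $D$ give $-\Delta u=f$ there, and downward variations give $-\Delta u\le f$ in $G$. Hence $u_D\le u\le u_G$.

*Step 1: $u$ is bounded away from zero near $\partial D$.* Let $d$ be the signed distance to $\partial D$, positive in $D$. Fix $k<k_1<\min p_D$, and put

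$$
\psi=k_1d+Md^2+\eta\quad\text{on }T=\{|d|<\delta\}.
$$

Choose $M$ large, then $\delta$ small, then $\eta>0$ small. Then $\overline T\subset G\setminus\operatorname{supp}f$, and $\Delta\psi>0$ and $|\nabla\psi|>k$ in $T$. Also $\psi<u_D$ on $\partial T$. Thus $\zeta=(\psi-u)_+$ belongs to $H_0^1(T)$. Since $\nabla\zeta=\nabla\psi$ a.e. on $\{\zeta>0,\ u=0\}$,

$$
0\le J_k(u+\zeta)-J_k(u)\le2\int\nabla\psi\cdot\nabla\zeta-\int|\nabla\zeta|^2+k^2|\{\zeta>0,\ u=0\}|\le-2\int\zeta\,\Delta\psi .
$$

So $\zeta=0$, that is, $u\ge\psi$ in $T$. In particular, $u$ is harmonic near $\partial D$.

*Step 2: $u$ vanishes near $\partial G$.* Now let $d$ be the distance to $\partial G$. Fix $\max p_G<k_2<k$, and put $\psi=k_2d-Md^2-\eta$ on $T=G\cap\{d<\delta\}$. With the parameters chosen in the same order, $T$ misses $\overline D$, we have $\Delta\psi<0$ and $|\nabla\psi|<k$ in $T$, and $\psi>u_G$ on $\{d=\delta\}$. Thus $\zeta=(u-\psi_+)_+\in H_0^1(T)$.

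On $\{\zeta>0\}$, the integrand of $J_k(u)-J_k(u-\zeta)$ equals $2\nabla\psi\cdot\nabla\zeta+|\nabla\zeta|^2$ where $\psi>0$, and $|\nabla\zeta|^2+k^2$ where $\psi\le0$. Both are at least $2\nabla\psi\cdot\nabla\zeta$. Hence $0\ge-2\int\zeta\Delta\psi$, and $\zeta=0$.

*Step 3: regularity.* Apply the theorem of Alt and Caffarelli in $G\setminus\overline D$. By Steps 1 and 2, the set $\Omega=\Omega_k=\{u>0\}$ satisfies assertion 1 and is bounded by finitely many disjoint analytic curves, on which $|\nabla u|=k$. It is connected, since on a component not containing $D$ the function $u$ would be harmonic with zero boundary values. So $\Omega$ is a solution.

*Step 4: stability.* Suppose $\Lambda(\Omega)<0$, and form $\Omega^t$ with $V$ equal to the positive eigenfunction. By Lemma 2.1, $p_{\Omega^t}>k$ for small $t>0$. If $V_t>0$ is the normal velocity of $\partial\Omega^t$, Hadamard's formula gives

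$$
\frac d{dt}J_k(u_{\Omega^t})=\int_{\partial\Omega^t}(k^2-p_{\Omega^t}^2)\,V_t\,ds<0 .
$$

This contradicts minimality, so $\Omega$ is stable.

If $\Omega$ has $m$ holes, then $Q(1)=2\pi(1-m)$. If $m\ge1$, stability forces $Q(1)=0$. The constant function is then an eigenfunction with $\Lambda=0$, so $\kappa\equiv0$, which is impossible. Hence $m=0$.

*Step 5: monotonicity.* For $k'<k$,

$$
J_k(\min(u_k,u_{k'}))+J_{k'}(\max(u_k,u_{k'}))=J_k(u_k)+J_{k'}(u_{k'})-(k^2-k'^2)\,|\Omega_k\setminus\Omega_{k'}|.
$$

By minimality $|\Omega_k\setminus\Omega_{k'}|=0$. Both domains are smooth, so $\Omega_k\subset\Omega_{k'}$. ∎

For a Jordan domain $\Omega$ and $z\in\Omega$, the conformal radius is $r_\Omega(z)=|\Phi'(0)|$, where $\Phi$ maps the unit disc $\mathbb D$ conformally onto $\Omega$ and $\Phi(0)=z$. It increases with $\Omega$, and $r_\Omega(z)\le4\operatorname{dist}(z,\partial\Omega)$ by Koebe's theorem. We come to the central estimate.

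**Proposition 2.2.** *Let $\Omega$ be an analytic Jordan domain. Let $V\in C^\infty(\overline\Omega)$ be harmonic and positive on $\overline\Omega$, with $\partial_\nu V+\kappa V=1$ on $\partial\Omega$. Then*

$$
V(z)^3\gtrsim(\operatorname{diam}\Omega)^2\,r_\Omega(z)\qquad\text{for every }z\in\Omega.
$$

*Proof.* Fix $z$, put $r=r_\Omega(z)$, and choose $\xi\in\partial\Omega$ with $|\xi-z|\ge\frac12\operatorname{diam}\Omega$. Let $F$ map the strip $S=\{x+iy:|y|<1\}$ conformally onto $\Omega$, with $F(0)=z$ and $F(+\infty)=\xi$. Then $|F'(0)|=\pi r/4$. The functions

$$
v=\log|F'|,\qquad\sigma=\log(V\circ F)
$$

are smooth on the closed strip, and $\Delta v=0$, $\Delta\sigma=-|\nabla\sigma|^2$. With $n$ the outer normal of $S$, we have $\partial_nv=\kappa e^v$ and $\partial_n\sigma=e^v(e^{-\sigma}-\kappa)$. The curvature cancels in the sum:

$$
\partial_n(v+\sigma)=e^{v-\sigma}\quad\text{on }\partial S.\tag{2.3}
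$$

The inequalities of Bieberbach and Harnack, in discs of radius $1-|y|$, give

$$
|\nabla v|\le\frac4{1-|y|},\qquad|\nabla\sigma|\le\frac2{1-|y|}.\tag{2.4}
$$

A bar will denote the mean over $y\in(-1,1)$. Since $\log(1-|y|)$ is integrable, (2.4) implies

$$
e^{\bar v(x)}\asymp e^{v(j,0)},\qquad e^{\bar\sigma(x)}\asymp e^{\sigma(j,0)}\qquad(j\in\mathbb Z,\ |x-j|\le2).\tag{2.5}
$$

*Step 1: a concave function.* Put

$$
q=\bar v+\bar\sigma,\qquad g(x)=\tfrac12\bigl(e^{(v-\sigma)(x,1)}+e^{(v-\sigma)(x,-1)}\bigr).
$$

Average the equation $\Delta(v+\sigma)=-|\nabla\sigma|^2$ in $y$. By (2.3) and the Cauchy–Schwarz inequality,

$$
q''=-\overline{|\nabla\sigma|^2}-g\le-(\bar\sigma')^2-g.\tag{2.6}
$$

Define

$$
X(x)=\int_{-\infty}^xe^{\bar v},\qquad L=X(+\infty),\qquad Y=e^{3q/4}.
$$

By (2.5), $L$ is comparable to the length of $F(\mathbb R)$. Thus $L$ is finite and $L\gtrsim\operatorname{diam}\Omega$. Regard $Y$ as a function of $X\in(0,L)$. Then $Y_X=\frac34q'e^{\bar\sigma-q/4}$, and (2.6) gives

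$$
\begin{aligned}
\frac d{dx}Y_X&=\tfrac34e^{\bar\sigma-q/4}\bigl(q''+q'\bar\sigma'-\tfrac14(q')^2\bigr)\\
&\le-\tfrac34e^{\bar\sigma-q/4}\bigl(g+(\bar\sigma'-\tfrac12q')^2\bigr)\le-\tfrac34e^{\bar\sigma}\,Y^{-1/3}g .
\end{aligned}\tag{2.7}
$$

So $Y$ is positive and concave on $(0,L)$. In particular $M=\sup Y$ is finite.

*Step 2: a lower bound for $g$.* The function $\omega=v-\sigma$ is subharmonic, so

$$
\omega(x,1)+\omega(x,-1)-2\omega(x,0)=\int_{-1}^1(1-|y|)\,\omega_{yy}\,dy\ge-\int_{-1}^1(1-|y|)\,\omega_{xx}\,dy .
$$

Fix a nonnegative $\beta\in C_c^\infty(0,1)$ of integral one. Multiply by $\beta(x-j)$, integrate in $x$, and integrate by parts once on the right. By (2.4), $(1-|y|)|\omega_x|\le6$, so the resulting right side is at least $-12\|\beta'\|_{L^1}$. Also $\omega(x,0)\ge\omega(j,0)-6$ on $[j,j+1]$. Jensen's inequality now yields

$$
\int_j^{j+1}g\,dx\gtrsim\exp\int\beta(x-j)\,\frac{\omega(x,1)+\omega(x,-1)}2\,dx\gtrsim e^{v(j,0)-\sigma(j,0)}.
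$$

Let $I_j=[X(j),X(j+1)]$, so that $|I_j|\asymp e^{v(j,0)}$. Together with (2.5) and (2.7), the last inequality gives

$$
\int_{I_j}(-Y_{XX})\,dX\gtrsim M^{-1/3}|I_j|.\tag{2.8}
$$

*Step 3: conclusion.* Put $\rho(X)=\min(X,L-X)$. Adjacent intervals $I_j$ have comparable lengths, so $\rho\gtrsim|I_j|$ on $I_j$. As $\rho$ is $1$-Lipschitz, $\min_{I_j}\rho\asymp\max_{I_j}\rho$. The Green representation of the positive concave function $Y$, followed by (2.8), gives

$$
M\ge Y(L/2)\ge\frac12\int_0^L\rho\,(-Y_{XX})\,dX\gtrsim M^{-1/3}\int_0^L\rho\,dX\gtrsim M^{-1/3}L^2 .
$$

Hence $M\gtrsim L^{3/2}$. Concavity and positivity also give $Y\ge M\rho/L$. At $X=X(0)$ we have $\rho\gtrsim|I_0|\asymp r$, and $Y\asymp(V(z)r)^{3/4}$ by (2.5). Therefore $(V(z)r)^{3/4}\gtrsim L^{1/2}r$, that is, $V(z)^3\gtrsim L^2r$. ∎

**Lemma 2.2.** *Let $\Omega$ be a stable analytic Jordan domain and let $z\in\Omega$. There is a harmonic $V\in C^\infty(\overline\Omega)$, positive on $\overline\Omega$, such that $\partial_\nu V+\kappa V\le1$ and*

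$$
\frac d{dt}\Big|_{t=0}r_{\Omega^t}(z)^{2/3}\gtrsim(\operatorname{diam}\Omega)^{2/3}.
$$

*Proof.* Let $\Phi:\mathbb D\to\Omega$ be conformal with $\Phi(0)=z$. For any positive $V$, put $\sigma=\log(V\circ\Phi)$. Hadamard's formula for the Green function and Jensen's inequality give

$$
\frac d{dt}\Big|_{t=0}r_{\Omega^t}(z)=\frac{|\Phi'(0)|}{2\pi}\int_0^{2\pi}\frac{V(\Phi(e^{i\theta}))}{|\Phi'(e^{i\theta})|}\,d\theta\ge\exp\Bigl(\frac1{2\pi}\int_0^{2\pi}\sigma(e^{i\theta})\,d\theta\Bigr).\tag{2.9}
$$

If $\Lambda(\Omega)=0$, it suffices to take a large multiple of the positive eigenfunction.

If $\Lambda(\Omega)>0$, then $Q$ is coercive on $H^1(\Omega)$. Let $V$ be the minimizer of $Q(V)-2\int_{\partial\Omega}V\,ds$. It is smooth and harmonic, and $\partial_\nu V+\kappa V=1$. Comparison with $|V|$ shows that $V\ge0$. At a boundary zero we would have $\partial_\nu V\le0$, so $V>0$ on $\overline\Omega$. By conformal invariance and Green's formula,

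$$
\int_{\mathbb D}|\nabla\sigma|^2=-\int_{\partial\Omega}\frac{\partial_\nu V}V\,ds=2\pi-\int_{\partial\Omega}\frac{ds}V\le2\pi .
$$

Harnack's inequality gives $|\nabla\sigma(w)|\le4$ for $|w|\le1/2$. Consequently

$$
\sigma(0)-\frac1{2\pi}\int_0^{2\pi}\sigma(e^{i\theta})\,d\theta=\frac1{2\pi}\int_{\mathbb D}|\nabla\sigma|^2\log\frac1{|w|}\lesssim1 .
$$

The right side of (2.9) is thus $\gtrsim V(z)$. By Proposition 2.2 this is $\gtrsim(\operatorname{diam}\Omega)^{2/3}r_\Omega(z)^{1/3}$, which proves the lemma. ∎

**Proposition 2.3.** *There is an absolute constant $c_0>0$ such that the solutions of Proposition 2.1 satisfy*

$$
\operatorname{dist}(D,\partial\Omega_k)\ge c_0\operatorname{diam}D\,\Bigl(\log\frac{\min p_D}k\Bigr)^{3/2}.
$$

*Proof.* Fix $z\in D$ and $k$. Form $\Omega^t$ from $\Omega=\Omega_k$ with the function $V$ of Lemma 2.2. By Lemma 2.1, for all small $\tau>0$,

$$
p_{\Omega^t}>ke^{-2\tau}\qquad(0\le t\le\tau).
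$$

We claim that $\Omega^\tau\subset\Omega_{ke^{-2\tau}}$. The inclusion $\Omega^t\subset\Omega_{ke^{-2\tau}}$ holds for $t=0$ by monotonicity. If the largest $t\in[0,\tau]$ for which it holds were less than $\tau$, the two boundaries would touch for that $t$. This would contradict (2.2).

Now consider $R(s)=r_{\Omega_{e^{-s}}}(z)^{2/3}$. This function is positive and nondecreasing. By the claim and Lemma 2.2, its lower right derivative is $\gtrsim(\operatorname{diam}D)^{2/3}$ at every point. The increment of a nondecreasing function is at least the integral of its derivative. Hence

$$
r_{\Omega_k}(z)^{2/3}\gtrsim(\operatorname{diam}D)^{2/3}\log\frac{\min p_D}k ,
$$

and Koebe's theorem completes the proof. ∎

A *closed rectifiable curve* is a nonconstant Lipschitz map $\gamma$ from the circle to $\mathbb C$. We use the same letter for its image. Its arc length measure, counted with multiplicity, is $\lambda_\gamma$. Let $\widehat\gamma$ be the union of $\gamma$ and the bounded components of $\mathbb C\setminus\gamma$. This is a continuum with connected complement, so it has a basis of neighbourhoods consisting of Jordan domains.

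**Lemma 2.3.** *For every closed rectifiable curve $\gamma$ there are analytic Jordan domains $D_n$ and sources $f_n\in C_c^\infty(D_n)$ such that:*

1. *$\partial D_n\subset N_{1/n}(\gamma)$ and $\gamma\subset N_{1/n}(D_n)$;*
2. *$\lambda_{\partial D_n}$ converges weakly to a measure $\lambda\le\lambda_\gamma$;*
3. *$p_{D_n}^{f_n}\equiv1$.*

*Proof.* Inscribed closed polygons with mesh tending to zero converge uniformly to $\gamma$. Their arc length measures converge weakly to $\lambda_\gamma$, because no chord is longer than its arc and the total lengths converge. After slightly moving the vertices, we may assume that no three of them are collinear. Two edges then share at most one point.

Let $\Pi$ be such a polygon and $W$ the unbounded component of its complement. Cut the edges at the crossing points. The winding number of $\Pi$ changes by one across each resulting segment, so at most one side of that segment faces $W$.

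The conformal map $\Psi:\{|w|>1\}\to W$ fixing infinity is a Schwarz–Christoffel map:

$$
\Psi'(w)=A\prod_j(1-w_j/w)^{\beta_j},\qquad|w_j|=1,\quad\beta_j>-1 .
$$

Its boundary values run once along each side that faces $W$. The curves $\Psi(\{|w|=\varrho\})$, $\varrho>1$, are analytic Jordan curves surrounding $\Pi$. As $\varrho\downarrow1$ they approach $\Pi$, and by dominated convergence their arc length measures tend to a measure at most $\lambda_\Pi$. A diagonal choice and passage to a subsequence give assertions 1 and 2.

For assertion 3, the Cauchy–Kovalevskaya theorem gives a function $\phi$, harmonic near $\partial D_n$, with $\phi=0$ and $\partial_\nu\phi=-1$ on $\partial D_n$. Let $\chi$ be smooth and concave, equal to the identity near $0$ and constant beyond a small $t_0>0$. Extend $\chi(\phi)$ by this constant to the rest of $D_n$, and put $f_n=-\Delta\chi(\phi)=-\chi''(\phi)|\nabla\phi|^2\ge0$. ∎

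## 3. Main results

Let $\gamma$ be a closed rectifiable curve and $k_0>0$. We say that a source $\mu$ *dominates $\gamma$ at level $k_0$* if $\operatorname{supp}\mu\subset\widehat\gamma$ and

$$
\int h\,d\mu\ge k_0\int h\,d\lambda_\gamma\quad\text{for every harmonic polynomial $h$ with $h\ge0$ on $\gamma$}.\tag{3.1}
$$

The basic example is $\mu=k_0\lambda_\gamma$. By Runge's theorem, (3.1) extends to every nonnegative harmonic function on a neighbourhood of $\widehat\gamma$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $\mu$ dominate a closed rectifiable curve $\gamma$ at level $k_0$, and let $0<k<k_0$.*

1. *The problem $QS(\mu,k)$ has a solution that contains $\widehat\gamma$ and is bounded by one analytic Jordan curve.*
2. *Every solution $\Omega$ that contains $\widehat\gamma$ satisfies*

$$
\operatorname{dist}(\widehat\gamma,\partial\Omega)\ge c\operatorname{diam}\gamma\,\Bigl(\log\frac{k_0}k\Bigr)^{3/2}.\tag{3.2}
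$$

**Corollary 3.1.** *The problem $QS(\mu,k)$ has a solution bounded by an analytic Jordan curve in each of the following cases:*

1. *$\mu=a\lambda_\gamma$, where $\gamma$ is a closed rectifiable curve and $a>k$;*
2. *$\mu=a\mathcal H^1|_\Gamma$, where $\Gamma$ is compact and connected, $0<\mathcal H^1(\Gamma)<\infty$, and $a>2k$.*

*Proof.* The first case is Theorem 3.1 with $k_0=a$. In the second, $\Gamma$ is the image of a closed Lipschitz curve $\gamma$ that passes exactly twice through $\mathcal H^1$-almost every point of $\Gamma$ [AO, Theorem 4.4]. Thus $\mu=\frac a2\lambda_\gamma$. ∎

The segment shows that the exponent in (3.2) cannot be lowered.

**Theorem 3.2.** *Let $C=[-1,1]\times\{0\}$ and $a=2k(1+\varepsilon)$, with $0<\varepsilon\le1/8$. Every solution $\Omega$ of $QS(a\delta_C,k)$ satisfies $\operatorname{dist}(C,\partial\Omega)\asymp\varepsilon^{3/2}$.*

For a general source, put

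$$
k^*(\mu)=\sup\{k:QS(\mu,k)\text{ has a solution containing }C\}.
$$

We regard $\partial C$ as a closed curve, which runs twice over $C$ when $C$ is a segment. For sources of equal mass, $W_\infty(\mu,\mu')\le\delta$ means that they have a coupling supported in $\{|z-z'|\le\delta\}$.

**Theorem 3.3.** *Let $\mu$ be a source that is not a point mass.*

1. *The number $k^*(\mu)$ is the largest level at which $\mu$ dominates some closed rectifiable curve $\gamma$ with $C\subset\widehat\gamma$. For every $0<k<k^*(\mu)$ there is a solution containing $C$.*
2. *Condition (1.1) is necessary for a solution containing $C$ to exist. It is also sufficient, for all $k$, if and only if*

$$
\frac1{\mu(C)}\int z^n\,d\mu=\frac1{|\partial C|}\int z^n\,d\lambda_{\partial C}\qquad\text{for all }n\ge1.\tag{3.3}
$$

3. *There is an absolute constant $\eta_0>0$ such that, if $W_\infty(\mu,\mu')\le\eta\operatorname{diam}C$ with $0<\eta\le\eta_0$, then*

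$$
|k^*(\mu')-k^*(\mu)|\lesssim\eta^{2/5}\,k^*(\mu).
$$

In particular, for the uniform density $a$ on any closed convex curve, a solution containing $C$ exists if and only if $a>k$.

### 3.1. Proof of Theorem 3.1

Take $D_n$, $f_n$ and $\lambda$ from Lemma 2.3, and put $\theta=(k_0/k)^{1/4}>1$.

**Claim.** *Let $U\supset\widehat\gamma$ be open and connected. For all large $n$ we have $\overline{D_n}\subset U$, and*

$$
k_0\int hf_n=k_0\int_{\partial D_n}h\,ds\le\theta\int h\,d\mu\tag{3.4}
$$

*for every nonnegative harmonic function $h$ on $U$.*

Indeed, a Jordan domain between $\widehat\gamma$ and $U$ contains $\partial D_n$ for large $n$, and so contains $\overline{D_n}$. The equality in (3.4) is (2.1). By Harnack's theorem, the nonnegative harmonic functions on $U$ with $\int h\,d\mu=1$ form a compact family for locally uniform convergence. Hence $k_0\int_{\partial D_n}h\,ds\to k_0\int h\,d\lambda$ uniformly on this family. The limit is at most $1$, by $\lambda\le\lambda_\gamma$ and (3.1). This proves the claim.

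Let $G\supset\widehat\gamma$ be any smooth domain with $p_G^\mu\le k$. Apply the claim with $U=G$ and $h=P_G(\cdot,\xi)$. For large $n$, the source $k_0f_n$ satisfies

$$
p_G^{k_0f_n}\le\theta k<\theta^2k<k_0=p_{D_n}^{k_0f_n}.
$$

Propositions 2.1 and 2.3 give a Jordan domain $\Omega_n$ that solves $QS(k_0f_n,\theta^2k)$, with $\overline{D_n}\subset\Omega_n\subset G$ and

$$
\operatorname{dist}(D_n,\partial\Omega_n)\ge c_0\operatorname{diam}D_n\,\Bigl(\frac12\log\frac{k_0}k\Bigr)^{3/2}.
$$

Put $\delta=\frac12c_0\operatorname{diam}\gamma\,\bigl(\frac12\log(k_0/k)\bigr)^{3/2}$. Since $\gamma\subset N_{1/n}(D_n)$, the domain $\Omega_n$ contains $N_\delta(\gamma)$ for large $n$. Being a Jordan domain, it also contains $\widehat\gamma$. Thus

$$
N_\delta(\widehat\gamma)\subset\Omega_n\subset G\qquad\text{for all large }n.\tag{3.5}
$$

Taking for $G$ any solution that contains $\widehat\gamma$ proves assertion 2.

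For assertion 1, take for $G$ a disc centred at the origin, so large that it contains $\widehat\gamma$ and $p_G^\mu<k$. The neighbourhood in (3.5) does not depend on $n$. We may therefore apply the claim with $U=N_\delta(\widehat\gamma)$ and $h=P_{\Omega_n}(\cdot,\xi)$. For large $n$ this gives

$$
\theta^2k=p_{\Omega_n}^{k_0f_n}\le\theta\,p_{\Omega_n}^\mu,\qquad\text{so that}\qquad p_{\Omega_n}^\mu\ge\theta k>k .
$$

Fix such an $n$. Let $f\in C_c^\infty(\Omega_n)$ be the convolution of $\mu$ with a radial mollifier of small support. By the mean value property, $p_\Omega^f=p_\Omega^\mu$ for every smooth domain $\Omega\supset\Omega_n$. Proposition 2.1, applied to $f$, $D=\Omega_n$ and $G$, gives the required solution. ∎

### 3.2. Proof of Theorem 3.2

The lower bound is (3.2) with $k_0=a/2$. For the upper bound, divide $u=u_\Omega$ by $k$, so that $k=1$ and $a=2+2\varepsilon$. We have $|\partial\Omega|=2a\le8$, hence $\operatorname{diam}\Omega\le4$. The function $u$ is continuous, and its gradient is at most logarithmically singular at the endpoints of $C$. Write $m(x)=u(x,0)$.

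The field $(z\cdot\nabla u)\nabla u-\frac12|\nabla u|^2z$ is divergence free in $\Omega\setminus C$. Its flux through $\partial\Omega$ is $|\Omega|$, and its flux through the two sides of $C$ is $a\int_{-1}^1xm'(x)\,dx$. These add up to zero. Integrating by parts and using $\int|\nabla u|^2=a\int_{-1}^1m$, we obtain

$$
a\bigl(m(1)+m(-1)\bigr)=2a\int_{-1}^1m\,dx-\int_\Omega(|\nabla u|^2+1).\tag{3.6}
$$

Let $\Omega_x$ be the vertical section of $\Omega$ at $x$, and put

$$
I=\int_\Omega u_x^2,\qquad E(x)=\int_{\Omega_x}(|u_y|-1)^2\,dy .
$$

Since $\int_{\Omega_x}(u_y^2+1)\,dy=E+2\int|u_y|\,dy\ge E+4m$, identity (3.6) gives

$$
a\,m(1)\le\int_{-1}^1(4\varepsilon m-E)\,dx-I.\tag{3.7}
$$

Fix $x\in[-1,1]$, and let $\ell$ be the first $y>0$ with $u(x,y)=m(x)/2$. Integrating $2|u_y|\le3+(|u_y|-1)^2$ over $(0,\ell)$ gives $m\le3\ell+E$. The Cauchy–Schwarz inequality on horizontal lines gives

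$$
\tfrac14\ell m^2\le\int u(x,y)^2\,dy\le4I .
$$

So either $m\le2E$, or $\ell\ge m/6$ and $m^3\le96I$. In both cases $m\le2E+5I^{1/3}$. As $\varepsilon\le1/8$, (3.7) yields

$$
a\,m(1)\le40\varepsilon I^{1/3}-I\le(40\varepsilon)^{3/2}.
$$

Finally, let $d=\operatorname{dist}(C,\partial\Omega)\le2$. Comparison with the Green function of the disc of radius $d$ centred at $(1,0)$ gives

$$
m(1)\ge\frac a{2\pi}\int_0^d\log\frac dt\,dt=\frac{ad}{2\pi}.
$$

Hence $d\lesssim\varepsilon^{3/2}$. ∎

### 3.3. Proof of Theorem 3.3

We use two classical facts. A closed curve is at least as long as the perimeter of its convex hull, and perimeter is strictly increasing on compact convex sets.

Let $\Omega\supset C$ be a solution, with outer boundary curve $\Gamma$. By (2.1) and the maximum principle, $\mu$ dominates $\Gamma$ at level $k$. Also $\mu(C)=k|\partial\Omega|\ge k|\Gamma|>k|\partial C|$. This proves the necessity of (1.1), and shows that $k^*=k^*(\mu)\le\mu(C)/|\partial C|$.

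*Assertion 1.* If $\mu$ dominates $\gamma$ at level $k_0$ and $C\subset\widehat\gamma$, then Theorem 3.1 gives a solution containing $C$ for every $k<k_0$. So $k_0\le k^*$. By (2.1), $\mu$ dominates a large circle at some positive level, so $k^*>0$. It remains to show that the level $k^*$ is attained.

Take solutions containing $C$ for values $k_n\to k^*$, with outer curves $\Gamma_n$. These curves surround $C$ and have bounded lengths. Parametrize them with constant speed. A subsequence converges uniformly to a closed Lipschitz curve $\gamma$.

Around a point outside $\widehat\gamma$, the curve $\Gamma_n$ has winding number zero for large $n$. Hence $C\subset\widehat\gamma$, and $\gamma$ is not constant. If a harmonic polynomial $h$ is positive on $\gamma$, it is positive on $\Gamma_n$ for large $n$. Lower semicontinuity of weighted length then gives

$$
\int h\,d\mu\ge\liminf_{n\to\infty}k_n\int_{\Gamma_n}h\,ds\ge k^*\int h\,d\lambda_\gamma .
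$$

The case $h\ge0$ follows by adding a small constant.

*Assertion 2.* By assertion 1, condition (1.1) is sufficient for all $k$ exactly when $k^*=\mu(C)/|\partial C|$. If (3.3) holds, then $\mu$ dominates $\partial C$ at this level, so the equality holds.

Conversely, assume the equality, and let $\gamma$ be a curve given by assertion 1. Taking $h=1$ in (3.1) shows that its length is at most $|\partial C|$. Its convex hull contains $C$, and must therefore equal $C$. Thus $\widehat\gamma=C$.

If $C$ has interior points, then $\partial C\subset\gamma$. If $C$ is a segment, then $\gamma$ passes at least twice through each point of $C$ other than the endpoints. In both cases $\lambda_\gamma\ge\lambda_{\partial C}$, and the bound on the length gives $\lambda_\gamma=\lambda_{\partial C}$.

The measures $\mu$ and $k^*\lambda_{\partial C}$ have the same mass. Applying (3.1) to $M\pm\operatorname{Re}z^n$ and $M\pm\operatorname{Im}z^n$, with $M$ large, gives (3.3).

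*Assertion 3.* Put $d=\operatorname{diam}C$, $\varepsilon=\eta^{2/5}$ and $k=e^{-\varepsilon}k^*(\mu)$. By assertion 1 and Theorem 3.1, there is a Jordan domain $\Omega$ that solves $QS(\mu,k)$ and contains $N_\delta(C)$, where $\delta=c\,\varepsilon^{3/2}d$. We have $\eta d/\delta=\varepsilon/c$, which is at most $1/4$ if $\eta_0$ is small. Hence $\Omega$ contains the convex hull of $\operatorname{supp}\mu'$.

For $z\in C$ and $|z'-z|\le\eta d$, Harnack's inequality gives $P_\Omega(z',\xi)\ge(1-2\varepsilon/c)P_\Omega(z,\xi)$. Integrating against the coupling, we get $p_\Omega^{\mu'}\ge(1-2\varepsilon/c)k$. So $\mu'$ dominates $\partial\Omega$ at this level, and

$$
k^*(\mu')\ge(1-2\varepsilon/c)\,e^{-\varepsilon}\,k^*(\mu).
$$

The support of $\mu'$ has diameter at least $(1-2\eta)d$. Exchanging $\mu$ and $\mu'$, with $2\eta$ in place of $\eta$, gives the opposite estimate. ∎

## 4. Final remarks

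**Remark 4.1.** In [BSL], the authors give the sufficient condition $|\nabla u_C|>k$ on $\partial C$, where $u_C$ is the Green potential of the source in the interior of $C$. In the plane, Theorem 3.1 gives a condition of this type without convexity or smoothness. It is enough that $\mu$ be supported in the closure of a Jordan domain with rectifiable boundary, and that its balayage onto that boundary be at least $k_0\,ds$ for some $k_0>k$.

**Remark 4.2.** The case $n=1$ of (3.3) says that $\mu$ and $\partial C$ have the same centre of mass. For area measure on the triangle with vertices $0,1,i$, the two centres are $(1+i)/3$ and $(1+i)/(2\sqrt2)$. So (1.1) fails to be sufficient even for a uniform density on a convex polygon.

**Remark 4.3.** In Hele-Shaw flow, which is the corresponding evolution for quadrature identities with respect to area, an acute corner can stay fixed for a positive time [KLV]. Theorem 3.1 excludes such a waiting time for arc length. For the sources $(1+t)k\lambda_\gamma$ with $0<t\le1$, every solution containing $\widehat\gamma$ has its boundary at distance $\gtrsim t^{3/2}\operatorname{diam}\gamma$ from all of $\gamma$.

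**Remark 4.4.** Theorem 3.1 does not extend as stated to $\mathbb R^3$. Put the density $2k$ on the boundary of the $\eta$-neighbourhood of a unit segment. The boundary of any solution has area $O(\eta)$, so the solution cannot contain a ball of fixed radius as $\eta\to0$.

**Remark 4.5.** We do not claim that solutions are unique, or that the conditions of Corollary 3.1 are necessary for nonconvex curves or general continua. Theorem 3.3 decides the endpoint $k=k^*(\mu)$ only when (3.3) holds, in which case there is no solution containing $C$.
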